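# Null spaces and the estimation of the noise level under fused sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the noise level of a fused-sparse linear model can be estimated efficiently under an assumption on the kernel of the design alone, with no control of restricted eigenvalues or of the size of the signal. The answer is governed by the null space constant ρ of compressed sensing. If ρ is bounded below one, linear programming determines the noise level up to a constant factor. If ρ and the relative sparsity tend to zero, it determines it consistently. In the worst case, low-degree polynomials cannot achieve consistency for any fixed ρ > 0, nor any bounded factor once ρ exceeds an absolute constant. We also give a deterministic second-order cone estimator with explicit risk bounds, and apply it to regression with outliers and correlated noise.

## 1 Introduction

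We observe a deterministic matrix $X\in\mathbb R^{n\times p}$ and the response

$$Y=X\beta^*+\sigma^*\xi,\qquad \xi\sim\mathcal N(0,I_n), \tag{1}$$

where $\beta^*$ and $\sigma^*>0$ are unknown. We work in the fused sparsity scenario of Chen and Dalalyan [6]: for a known $q\times p$ matrix $M$ of rank $q$, the vector $M\beta^*$ has at most $s\ge1$ nonzero entries.

Their Scaled Fused Dantzig Selector (SFDS) estimates $\beta^*$ and $\sigma^*$ jointly under a restricted eigenvalue (RE) condition with constant $\kappa$. Their bound on $\hat\sigma$ deteriorates with both $\|M\beta^*\|_1$ and $1/\kappa$. In discussing outliers, they note that RE can fail only if a certain subspace contains a vector with concentrated $\ell_1$-mass. The condition thus has a qualitative part, which concerns a kernel, and a quantitative part, which is the value of $\kappa$. The error in estimating $\beta^*$ necessarily depends on conditioning. *Is the qualitative part enough to find $\sigma^*$?*

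Exhaustive search over supports needs no condition on the design, so the question concerns efficient procedures. For fixed designs, the guarantees we know of are of two kinds; see [11] for a survey.

- The square-root or scaled Lasso [2, 3, 19] has relative error of order $n^{-1/2}+s\log p/(\kappa^2n)$, with $\kappa$ an RE-type constant. The estimator of [14] assumes a restricted isometry.
- The natural and organic Lasso [21] need no eigenvalue condition, but their bounds require $\|\beta^*\|_1\sqrt{\log p/n}\ll\sigma^*$.

Noise-blind compressed sensing [4, 18, 20] does use null space properties, but it bounds the error on the signal and does not estimate the noise level. None of these guarantees covers all invertible designs, even for $s=2$. Section 4 shows that the SFDS and the square-root Lasso actually fail there, however they are tuned.

We show that the kernel suffices, and identify three regimes for the null space constant: consistency, estimation up to a constant factor, and no bounded factor. The upper bounds are unconditional, and the lower bounds hold for low-degree polynomials. This contrasts with prediction by sparse estimators, where dependence on $\kappa$ is computationally unavoidable under a standard complexity assumption [22].

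## 2 Estimation of the noise level under a null space condition

### 2.1 The null space constant

Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $X(\ker M)$, and let $d$ be their number. Put $Z=U^\top Y$, $B=U^\top XM^+$ and $\alpha^*=M\beta^*$. Then

$$Z=B\alpha^*+\sigma^*\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad \mathcal K:=\ker B=M(\ker X).$$

We assume that $B$ has rank $d$. Otherwise we append, as new columns with zero coefficients, an orthonormal basis of the complement of its range. This only pads the vectors of $\mathcal K$ with zeros. From now on $q\ge d$ is the number of columns $B_j$ of $B$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** *Let $\rho(s,m)$ be the smallest $\rho\in[0,\infty]$ such that*
$$\|v_S\|_1\le\rho\,\|v_{(S\cup T)^c}\|_1\qquad\text{for all } v\in\mathcal K,\ |S|\le s,\ |T|\le m.$$
*We write $\rho_s=\rho(s,0)$.*

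Thus $\rho_s$ is the usual null space constant [7], and $\rho_s\le\rho(s,m)\le\rho_{s+m}$. The condition $\mathrm{RE}(s,1)$ of [6] holds with some $\kappa>0$ exactly when $\rho_s<1$. These constants are unchanged when $X$ is multiplied on the left by an invertible matrix. They vanish when $X$ is injective, as in change-point detection or deconvolution with an invertible blur.

We call $w\in(0,1]^q$ *$m$-admissible* if at most $m$ of its entries differ from one, and write $|b|_w=\sum_jw_j|b_j|$. For such weights,

$$|v_S|_w\le\rho(s,m)\,|v_{S^c}|_w\qquad(v\in\mathcal K,\ |S|\le s). \tag{2}$$

We count arithmetic operations, Gaussian draws and calls to a linear or second-order cone solver. A procedure is *efficient* if, on the event where its guarantee holds, this count is polynomial in the dimensions, the inverse failure probability, $\log\operatorname{cond}(B)$ and $\log(2+\|B\alpha^*\|_2/\sigma^*)$.

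### 2.2 Probed basis pursuit

Consider the norm
$$N(z)=\min\{|b|_w:Bb=z\},$$
with minimizer $b(z)$, and let $F=\mathbf EN(\xi)$. Lemma A.1 efficiently computes $m$-admissible weights for which no column carries much of the noise:

$$w_j\,\mathbf E|b_j(\xi)|\le1.6F/m\qquad\text{for all } j. \tag{3}$$

Draw independent probes $\zeta_1,\dots,\zeta_L\sim\mathcal N(0,I_d)$ and set
$$\hat F=\frac1L\sum_lN(\zeta_l),\qquad D(t)=\frac1L\sum_l\Big\{\frac{N(Z+t\zeta_l)+N(Z-t\zeta_l)}2-N(Z)\Big\}.$$
For $a\in(0,1/2)$ and the grid $\mathcal T=\{2^{2-j}N(Z)/\hat F:j\ge0\}$, define

$$\boxed{\ \hat\sigma=\inf\{t\in\mathcal T:\ D(t)\ge a\,t\hat F\}.\ }\tag{P1}$$

Since $D$ is convex and $D(0)=0$, the ratio $D(t)/t$ is nondecreasing. Hence $\hat\sigma$ is found by successive halving.

The idea is that $N$ has a kink at every sparse signal, and noise of level $\sigma^*$ rounds off this kink at scale $\sigma^*$. The estimator measures that scale. Adding artificial noise is familiar from simulation-extrapolation [8]. The weights are in the spirit of Forster's rescaling [9].

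### 2.3 Balanced square-root Lasso

Our second procedure is deterministic and depends on two positive integers $m,k$ with $m+k\le d$. For $\mu\in[1/q,\infty)^q$ and $\tau>0$, put
$$W=B\operatorname{diag}(\mu)B^\top,\quad Q=(W+\tau I)^{-1},\quad \pi_j=\min(\mu_j,3/m),\quad w_j=\sqrt{\pi_j/\mu_j}.$$
Start from $\mu_j=1/q$ and $\tau=\lambda_{\min}(W)/d$. Apply the following rules until none is applicable.

- **(R1)** If $\tau\operatorname{tr}Q<k/2$, double $\tau$.
- **(R2)** If $B_j^\top(W^{-1}-Q)B_j>4kw_j^2$ for some $j$, double $\mu_j$.
- **(R3)** If $\sum_j\pi_j>3$, halve $\tau$ and replace every $\mu_j$ by $\max(\mu_j/2,1/q)$.

With $\|z\|_Q^2=z^\top Qz$, solve one second-order cone program:

$$\boxed{\ \hat\alpha\in\arg\min_\alpha\big\{\|Z-B\alpha\|_Q+\lambda|\alpha|_w\big\},\qquad \hat\sigma=\frac{\|Z-B\hat\alpha\|_Q}{\sqrt{\operatorname{tr}Q}}.\ }\tag{P2}$$

Preconditioning the rows [12] and rescaling the columns [13] have both been used to repair the Lasso under structural assumptions. Here they are chosen jointly, through a criterion that interpolates between A- and D-optimal design. Rule (R2) enforces a condition of Kiefer–Wolfowitz type [15].

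### 2.4 Finite sample risk bounds

**Theorem 2.1.** *Let $\delta\in(0,1)$, $2s\le d$ and $\rho(s,2s)\le\rho<1$; it is enough that $\rho_{3s}\le\rho$. Take $m=2s$, $a=(1-\rho)^2/40$ and $L=\lceil1400/\delta\rceil$. Then (P1) is efficient and, with probability at least $1-4\delta$,*
$$a\delta\le\frac{\hat\sigma}{\sigma^*}\le\frac3a\Big(1+2\sqrt{\log(1/\delta)}\Big).$$

**Theorem 2.2.** *Given $s$ and a number $\eta\ge\max(\rho_s,s/d)$, there is an efficient randomized estimator, based on linear programs, such that*
$$\mathbf P\big(|\hat\sigma/\sigma^*-1|>C\eta^{1/39}\big)\le C\eta^{1/39}.$$

**Theorem 2.3.** *The rules (R1)–(R3) stop after $O(q\log(2q\operatorname{cond}(B)))$ steps. Let $\delta\in(0,1)$, $\lambda=12\sqrt{\log(4q/\delta)}$ and $\varepsilon^2=\rho(s,m)^2+s/m$. Assume that*
$$50\log(4/\delta)\le k\le\frac1{768\,\varepsilon^2},\qquad \lambda\varepsilon\le\frac1{10}.$$
*Then, with probability at least $1-\delta$, the estimator (P2) satisfies*
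$$\Big|\frac{\hat\sigma}{\sigma^*}-1\Big|\le4\sqrt{\frac{\log(4/\delta)}k}+500\lambda^2\varepsilon^2.$$

Several comments are in order. First, these bounds involve no eigenvalue, no column norm and no norm of the signal. The left inequality in Theorem 2.1 does not even use sparsity, so it gives an upper confidence bound for $\sigma^*$ valid for every $\beta^*$.

Second, Theorems 2.2 and 2.3 serve different purposes. The former locates the threshold for consistency without logarithmic loss; its exponent has not been optimized. The latter needs $\varepsilon^2\log q$ to be small, but with $k\asymp\varepsilon^{-2}$ it gives the much better rate
$$\varepsilon\sqrt{\log(4/\delta)}+\varepsilon^2\log(4q/\delta).$$
For *every* injective $X$ and every $M$, the choice $m=\lfloor d/2\rfloor$ yields the rate $\sqrt{s/d}+s\log q/d$. On well-conditioned designs, the classical bound quoted in the introduction remains faster.

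### 2.5 A computational lower bound

Polynomials of degree well above $\log n$ are a standard proxy for efficient tests [16]. The next result is unconditional for polynomials. Its extension to all efficient algorithms is conjectural.

**Theorem 2.4.** *Let $M=I_p$, $p=n^2$, $s=\lfloor n^{2/3}\rfloor$ and $m=\lfloor cn/\log p\rfloor$. Let $\rho\ge C\sqrt{s\log p/n}$ and $\sigma_1\in(0,1]$, both possibly depending on $n$, satisfy $\sigma_1^2\ge1-c\rho^2$. There are two mixtures $\mathbf P_0,\mathbf P_1$ of models (1), over designs and $s$-sparse vectors, such that:*

1. *$\sigma^*=1$ under $\mathbf P_0$, and $\sigma^*=\sigma_1$ under $\mathbf P_1$;*
2. *under both, $\rho(s,m)\le\rho$ with probability tending to one;*
3. *uniformly over polynomials $P(X,Y)$ of degree at most $s^2/n$,*
$$|\mathbf E_1P-\mathbf E_0P|\le o(1)\sqrt{\operatorname{Var}_0P}.$$

For fixed $\rho\in(0,1)$, low-degree tests therefore miss a relative change of order $\rho^2$ in $\sigma^*$. In this sense Theorem 2.1 cannot be upgraded to consistency, and the condition $\rho_s\to0$ of Theorem 2.2 is sharp over the class of designs it defines. Once $\rho\ge c^{-1/2}$, such tests cannot even separate $\sigma^*=1$ from $\sigma^*=1/n$. The obstruction is computational, since $s\log p=o(n)$ makes exhaustive search consistent.

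The designs come from the negatively spiked model of [5, 13], which already yields hard instances with different noise levels. What we add is a response correlated with the spike, and the calibration of the difficulty by $\rho$.

## 3 Application to robust estimation

Consider the outlier model of [6], now with correlated noise:
$$Y=A\theta^*+\omega^*+\sigma^*\Sigma^{1/2}\xi.$$
Here $A$ has rank $r$ with $1\le r<n$, the vector $\omega^*$ is deterministic and $s$-sparse, and $\Sigma$ is any known positive definite matrix. The difficulty is that whitening spreads each outlier over all observations, while without whitening a few noise directions may dominate all residuals.

Define the largest $\ell_1$-leverage
$$\chi=\max\{\|v\|_\infty:\ v\in\operatorname{Im}A,\ \|v\|_1\le1\},$$
which is computed by $n$ linear programs. In the location model, $\chi=1/n$.

**Corollary 3.1.** *If $s\chi\log(4n/\delta)\le c$, then (P2) with $m=\lfloor1/(4\chi)\rfloor$ and $k=\lfloor1/(4608s\chi)\rfloor$ satisfies, for every $\Sigma$ and with probability at least $1-\delta$,*
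$$|\hat\sigma/\sigma^*-1|\le C\Big(\sqrt{s\chi\log(4/\delta)}+s\chi\log(4n/\delta)\Big).$$

*Proof.* After whitening, $X=\Sigma^{-1/2}[I_n\ A]$ and $M=[I_n\ 0]$. Hence $\mathcal K=\operatorname{Im}A$, $q=n$ and $d=n-r$. Some nonzero vector of $\operatorname{Im}A$ has at most $d+1$ nonzero entries, so $\chi\ge1/(d+1)$ and $k\le m\le d/2$. Since $(s+m)\chi\le1/2$, we have $\rho(s,m)\le2s\chi$ and $\varepsilon^2\le6s\chi$. Theorem 2.3 applies. ∎

## 4 Comparison with existing procedures

Let $n\ge3$, $\varphi=n^{-1/2}$ and $M=I_n$. Let $X$ be $\sqrt nI_n$ with its second column replaced by $\sqrt n(e_1\cos\varphi+e_2\sin\varphi)$. This design is normalized and invertible, so (P2) is uniformly consistent over 2-sparse signals.

**Proposition 4.1.** *On this design, with $\sigma^*=1$, fix any positive tuning parameters for the SFDS or the square-root Lasso. There is a sequence of 2-sparse signals along which the estimated noise level tends in probability to $0$ or to $\infty$.*

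*Proof.* The SFDS minimizes $\|\beta\|_1$ subject to
$$\|X^\top(Y-X\beta)\|_\infty\le\lambda\sigma,\qquad n\mu\sigma^2\le Y^\top(Y-X\beta).$$
The vector $(1-x)X^{-1}Y$ is feasible for some small $x>0$ that does not depend on $Y$. Hence $\|\hat\beta-X^{-1}Y\|_1\ge x\|X^{-1}Y\|_1$. The first constraint then forces $\hat\sigma\to\infty$ as $\|Y\|_2\to\infty$.

The square-root Lasso minimizes $\|Y-X\beta\|_2+\lambda\|\beta\|_1$. Consider the vectors $u$ for which $X^\top u$ is a subgradient of $\|\cdot\|_1$ at $X^{-1}Y$. The residual vanishes if some such $u$ has $\lambda\|u\|_2<1$. It does not vanish if all have $\lambda\|u\|_2>1$.

If $\lambda\le1$, take $\beta^*=R(e_1+e_2)$ with $R\to\infty$. With probability tending to one the first two signs are positive. Then $n\|u\|_2^2\le n-2+\cos^{-2}(\varphi/2)<n$, so $\hat\sigma=0$.

If $\lambda>1$, note that at $Y=X(e_1-e_2)$ every such $u$ has $\|u\|_2\ge2/\|X_1-X_2\|_2\ge2$. By homogeneity and continuity, the residual for $\beta^*=R(e_1-e_2)$ is of order $R$. ∎

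## 5 Conclusion and perspectives

The noise level can be estimated efficiently under a null space condition, however ill-conditioned the design and however large the signal. Three questions are left open. We do not know what happens when $\rho$ lies between $1$ and the constant in Theorem 2.4. For small $\rho$, the lower bound is of order $\rho^2$, while Theorem 2.3 contains a term of order $\rho$. Finally, our tuning uses upper bounds on the sparsity and on $\rho$, and we have not proved a fully adaptive version.

# Supplementary material

Throughout, $\sigma=\sigma^*$, $f=B\alpha^*$ and $S=\operatorname{supp}\alpha^*$. We write $\|B\|$ and $s_{\min}$ for the largest and smallest singular values of $B$.

## A Construction of the weights

For a proper subspace $E\subset\mathbb R^d$, consider the seminorm
$$N_E(z)=\min\{|b|_w:Bb-z\in E\}=\max\{u^\top z:\ u\perp E,\ |B_j^\top u|\le w_j\ \forall j\}.$$
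Fix measurable primal and dual solutions $b(z)$ and $u(z)$, and put $F=\mathbf EN_E(\xi)$. We write $N_0$ when $E=\{0\}$.

Every dual feasible $u$ satisfies $F\ge\mathbf E|u^\top\xi|=\sqrt{2/\pi}\,\|u\|_2$. The Gaussian Poincaré and concentration inequalities therefore give

$$\operatorname{Var}N_E(\xi)\le\mathbf E\|u(\xi)\|_2^2,\qquad\|u(z)\|_2^2\le2F^2,\qquad \mathbf P\big(N_E(\xi)>(1+2\sqrt x)F\big)\le e^{-x}. \tag{4}$$

**Lemma A.1.** *Let $\dim E=i$, $K=i+1$ and $1\le m\le d-i$. Suppose that, whenever $|H|<m$, the projection onto $(\operatorname{Im}B_H)^\perp$ multiplies $i$-dimensional volumes in $E$ by at least $\theta>0$, with $\theta=1$ if $i=0$.*

*At a cost polynomial in $q$, $1/\delta$, $\log\operatorname{cond}(B)$ and $\log(1/\theta)$, one can find with probability at least $1-\delta$ an $m$-admissible $w$, a basis $z_1,\dots,z_i$ of $E$ and minimizers $b^l$ for $N_0(z_l)$ such that*
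$$\pi_j:=\frac{w_j\mathbf E|b_j(\xi)|}F+\sum_l\frac{w_j|b^l_j|}{|b^l|_w}\le\frac{1.6K}m\quad\text{for all } j, \tag{5}$$
$$|a_l|\,N_0(z_l)\le2N_0(a_1z_1+\dots+a_iz_i)\quad\text{for all } a\in\mathbb R^i,\ l\le i. \tag{6}$$

*Proof.* Let $\gamma=1.25K/m$ and
$$\Psi=\log F+\sum_l\log N_0(z_l)-\log\operatorname{vol}(z_1,\dots,z_i)+\gamma\sum_j\log(1/w_j).$$
Start from $w=\mathbf 1$ and an orthonormal basis, so that $\Psi\le K\log(q/s_{\min})$. At each iteration, simulate estimates $\hat\pi_j$ within $\gamma/20$ of $\pi_j$. Then perform one of the following moves, if any applies.

- If (6) fails, which linear programming detects, replace $z_l$ by the violating combination. This is the barycentric spanner exchange of [1]. It lowers $\Psi$ by at least $\log2$.
- If $\hat\pi_j\ge1.2\gamma$, multiply $w_j$ by $e^{-0.1}$.
- If $w_j<1$ and $\hat\pi_j\le0.85\gamma$, multiply $w_j$ by $e^{0.1}$.

Keeping the old representations shows that multiplying $w_j$ by $x$ changes $\Psi$ by at most $(x-1)\pi_j-\gamma\log x$. For both weight moves this is at most $-\gamma/200$.

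At termination (6) holds, and $\pi_j\le1.25\gamma$, which gives (5). Moreover $\pi_j\ge0.8\gamma=K/m$ whenever $w_j<1$. Since $\sum_j\pi_j=K$, the weights are $m$-admissible.

To count the moves, let $w_*$ be the $m$th smallest weight, and let $H$ index the $m-1$ smallest. Then
$$N_E(z)\ge\frac{w_*}{\|B\|}\operatorname{dist}(z,E+\operatorname{Im}B_H),$$
and similarly for $N_0$. Since $E+\operatorname{Im}B_H$ is a proper subspace, $F\ge w_*/(2\|B\|)$. Hadamard's inequality gives
$$\prod_lN_0(z_l)\ge(w_*/\|B\|)^i\,\theta\operatorname{vol}(z_1,\dots,z_i).$$
The last term of $\Psi$ is at least $K\log(1/w_*)$. Hence $\Psi\ge\log(\theta/2)-K\log\|B\|$, and the number of moves is polynomial.

Finally, $w_j|b_j(\xi)|\le N_E(\xi)$ and $\mathbf EN_E(\xi)^2\le3F^2$. By Chebyshev's inequality, polynomially many simulations make all the estimates accurate with probability at least $1-\delta$. ∎

## B Proof of Theorem 2.1

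Apply Lemma A.1 with $E=\{0\}$ and condition on its success. By (3), $\mathbf E|b(\xi)_{S^c}|_w\ge0.2F$. By (4) and Chebyshev's inequality, outside an event of probability $200/L+1200/L\le\delta$,

$$0.9F\le\hat F\le1.1F,\qquad\frac1L\sum_l|b(\zeta_l)_{S^c}|_w\ge0.15F. \tag{7}$$

**Step I: noise removes the kink.** By convexity $D(t)\ge0$. Since $\sigma\xi\pm t\zeta_l$ has the law of $\sqrt{\sigma^2+t^2}\,\xi$,
$$\mathbf ED(t)=\mathbf EN\big(f+\sqrt{\sigma^2+t^2}\,\xi\big)-\mathbf EN(f+\sigma\xi)\le\big(\sqrt{\sigma^2+t^2}-\sigma\big)F\le\frac{t^2F}{2\sigma}.$$
On (7), the inequality $\hat\sigma<t$ implies $D(t)\ge0.9atF$, because $D(t)/t$ is nondecreasing. For $t=a\delta\sigma$, Markov's inequality bounds the probability of this event by $\delta$.

**Step II: sparse signals have a kink.** Fix $z$ and put $h^\pm=\pm(b(f\pm z)-\alpha^*)$, so that $Bh^\pm=z$. We have
$$N(f\pm z)\ge|\alpha^*|_w\pm\sum_{j\in S}w_j\operatorname{sign}(\alpha_j^*)h_j^\pm+|h^\pm_{S^c}|_w.$$
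Add these inequalities, use $N(f)\le|\alpha^*|_w$, and apply (2) to $h^+-h^-\in\mathcal K$. This gives
$$N(f+z)+N(f-z)-2N(f)\ge(1-\rho)\big(|h^+_{S^c}|_w+|h^-_{S^c}|_w\big).$$
Now let $b$ be any minimizer for $N(z)$, and let $Bh=z$. From $|b|_w\le|h|_w$ and (2),
$$|b_{S^c}|_w-|h_{S^c}|_w\le|(h-b)_S|_w\le\rho\big(|h_{S^c}|_w+|b_{S^c}|_w\big).$$
Thus $|h_{S^c}|_w\ge\frac{1-\rho}2|b_{S^c}|_w$, and therefore
$$\tfrac12\{N(f+z)+N(f-z)\}-N(f)\ge20a\,|b_{S^c}|_w.$$

**Step III: conclusion.** Apply Step II with $z=t\zeta_l$ and $b=t\,b(\zeta_l)$. Replacing $f$ by $Z$ costs at most $2\sigma N(\xi)$. On (7) we get
$$D(t)\ge3atF-2\sigma N(\xi).$$
The test in (P1) is therefore passed by every $t\ge2\sigma N(\xi)/(1.9aF)$. It is also passed by the largest grid point, since $D(t)\ge t\hat F-2N(Z)$. Hence $\hat\sigma\le3\sigma N(\xi)/(aF)$, and (4) gives the upper bound. Step I and $N(Z)\le\sqrt2F\|Z\|_2$ bound the number of halvings. ∎

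## C Proof of Theorem 2.2

Probes recover $\sigma N(\xi)$ accurately, but $N(\xi)$ need not concentrate. When it does not, we extract a linear functional of the noise, factor out its direction and start again.

Let $k=\lfloor\eta^{-1/13}\rfloor$. We may assume that $k$ exceeds a large absolute constant, since otherwise the claim is trivial. Put $m=\lfloor s/(4\eta)\rfloor$, so that $m\ge s/(5\eta)$ and $m+k\le d/2$.

A set of $s+m$ indices splits into at most $1/(2\eta)$ sets of size at most $s$. It therefore carries at most half of the $\ell_1$-norm of any $v\in\mathcal K$. Hence $\rho(s,m)\le2\eta$.

**Step I: the estimator.** Compute a pilot $\hat\sigma_0$ by Theorem 2.1 with $\rho=1/2$ and $\delta=1/k$, and set $t=k^6\hat\sigma_0$. With probability at least $1-4/k$,
$$t_0:=k^5\sigma/160\le t\le t_1:=Ck^7\sigma.$$
Start from $E_0=\{0\}$. In round $i=0,\dots,k-1$, proceed as follows.

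1. Apply Lemma A.1 to $E_i$ with $\delta=k^{-2}$, and write $N=N_{E_i}$. Simulate $\hat F$ such that $|\hat F/F-1|\le1/k$ with probability at least $1-k^{-2}$.
2. Draw $k^2$ standard Gaussian probes. For a probe $\zeta$, put $\Delta_\pm=N(Z\pm t\zeta)-N(Z)-tN(\zeta)$. Call $\zeta$ *steep* if $\|u(\zeta)\|_2\ge\hat F/\sqrt k$.
3. If no probe is steep, stop and output $-(\Delta_++\Delta_-)/(2\hat F)$ for the first probe.
4. Otherwise take the first steep probe, draw $g_i\sim\mathcal N(0,I_d)$, and set
$$e_i=\frac{u(\zeta)}{\|u(\zeta)\|_2},\quad y_i=\frac{\Delta_+-\Delta_-}{2\|u(\zeta)\|_2},\quad x_i=e_i+\frac{g_i}{k^2\sqrt d},\quad E_{i+1}=E_i+\mathbb Rx_i.$$

If all rounds are completed, output $(k^{-1}\sum_iy_i^2)^{1/2}$. The subspaces, weights, probes and stopping round are all independent of $\xi$.

The perturbations $g_i$ only serve to control the cost. Apply the one-dimensional Gaussian density bound and a union bound over $i$ and $H$. With probability at least $1-1/k$,
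$$\operatorname{dist}(x_i,E_i+\operatorname{Im}B_H)\ge\vartheta:=2^{-q}/(k^4\sqrt d)\quad\text{for all } i \text{ and all } |H|<m.$$
By Markov's inequality, also $\max_i\|x_i-e_i\|_2\le1/k$ with probability at least $1-1/k$. Lemma A.1 thus applies with $\theta=(\vartheta/2)^i$. All the failures considered so far have total probability $O(1/k)$, and we discard them.

**Step II: the enlarged kernel remains spread out.** Fix a round. By (5), $\sum_{j\in S}\pi_j\le8k\eta$. Suppose that $Bx=\sum_la_lz_l\in E_i$. Then $v=x-\sum_la_lb^l$ lies in $\mathcal K$. By (6), $|a_l||b^l|_w\le2|x|_w$, so $|v|_w\le2k|x|_w$. Using (2),

$$|x_S|_w\le2\eta|v|_w+2|x|_w\sum_{j\in S}\pi_j\le\eta'|x|_w,\qquad\eta':=20k\eta\le\tfrac12. \tag{8}$$

**Step III: approximate additivity.** We claim that, whenever $Bb-z\in E_i$,

$$0\le N(f)+N(z)-N(f+z)\le\Gamma(b):=2|b_S|_w+4\eta'|b|_w. \tag{9}$$

The left inequality is the triangle inequality. For the right one, put $h=b(f+z)-\alpha^*$. Then
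$$N(f+z)\ge N(f)+|h|_w-2|h_S|_w.$$
By (8) applied to $h-b$, we have $|h_S|_w\le|b_S|_w+\eta'(|h|_w+|b|_w)$. Since $N(z)\le\min(|h|_w,|b|_w)$, the claim follows. Note that $\Gamma$ is a norm and that $\mathbf E\Gamma(b(\xi))\le96k\eta F$.

**Step IV: what a probe measures.** Put
$$R_\pm(t)=N(t\zeta\pm\sigma\xi)-tN(\zeta)\mp\sigma u(\zeta)^\top\xi.$$
These quantities are nonnegative by duality and nonincreasing in $t$ by the triangle inequality. Moreover,
$$\mathbf ER_\pm(t_0)=\Big(\sqrt{t_0^2+\sigma^2}-t_0\Big)F\le\frac{\sigma^2F}{2t_0}.$$
Apply (9) to $z=\sigma\xi\pm t\zeta$ with $b=\sigma b(\xi)\pm tb(\zeta)$, and to $z=\sigma\xi$ with $b=\sigma b(\xi)$. Simultaneously for all $t\in[t_0,t_1]$,
$$\big|\Delta_\pm+\sigma N(\xi)\mp\sigma u(\zeta)^\top\xi\big|\le\sigma\Gamma(b(\xi))+t_1\Gamma(b(\zeta))+R_+(t_0)+R_-(t_0).$$
Given the subspace and the weights, the right side has mean at most $C(k^8\eta+k^{-5})\sigma F=O(k^{-5})\sigma F$. There are at most $k^3$ probes in all. By Markov's inequality, with probability $1-O(1/k)$ every one of them satisfies

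$$\big|\Delta_\pm+\sigma N(\xi)\mp\sigma u(\zeta)^\top\xi\big|\le\sigma F/k. \tag{10}$$

**Step V: early stopping.** A round in which the conditional probability of steepness exceeds $1/k$ stops with probability at most $e^{-k}$. So, except with probability $ke^{-k}$, stopping occurs only in a round where that probability is at most $1/k$. In such a round, (4) gives
$$\operatorname{Var}N(\xi)\le\hat F^2/k+2F^2/k\le CF^2/k.$$
By (10), the output is $\sigma\{N(\xi)+O(F/k)\}/\hat F$. By Chebyshev's inequality, its relative error is $O(k^{-1/3})$ with probability $1-O(k^{-1/3})$.

**Step VI: completion of all rounds.** By (10) and steepness, $|y_i-\sigma e_i^\top\xi|\le2\sigma/\sqrt k$. For $l>i$ we have $e_l\perp x_i$, so $|e_l^\top e_i|\le1/k$. Given the $e_i$, the variable $k^{-1}\sum_i(e_i^\top\xi)^2$ has mean one and variance
$$2k^{-2}\sum_{i,l}(e_i^\top e_l)^2\le4/k.$$
Chebyshev's inequality gives the same conclusion as in Step V. Since $k^{-1/3}\le C\eta^{1/39}$, the theorem follows. ∎

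## D Proof of Theorem 2.3

**Step I: termination.** Let $\psi(x)=\int_0^x\min\{1,3/(my)\}\,dy$. This function is concave, and $\mu_j\psi'(\mu_j)=\pi_j$. Consider the potential
$$\Psi=\frac1k\log\det(I+\tau W^{-1})-\log\tau+\sum_j\psi(\mu_j).$$

Rule (R1) changes $\Psi$ by $k^{-1}\log\det(I+\tau Q)-\log2\le\frac12-\log2$.

For (R2), write $g_j=B_j^\top(W^{-1}-Q)B_j$. Since $\mu_jB_j^\top W^{-1}B_j\le1$, the matrix determinant lemma shows that the first term of $\Psi$ changes by
$$\frac1k\log\Big(1-\frac{\mu_jg_j}{1+\mu_jB_j^\top W^{-1}B_j}\Big)\le-\frac{\mu_jg_j}{2k}\le-2\pi_j.$$
The last term grows by at most $\pi_j$. The net change is at most $-\pi_j\le-1/q$.

Under (R3), the new $W$ dominates half of the old one, so the first term does not increase. Halving $\mu_j$ lowers $\psi(\mu_j)$ by at least $\pi_j/2$, and restoring the floor $1/q$ adds at most $1/(2q)$. The net change is at most $\log2-\frac32+\frac12$.

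Every step thus lowers $\Psi$ by at least $1/(6q)$. Initially, $\Psi\le2+\log(qd/s_{\min}^2)$.

For a lower bound, let $\mu_*$ be the $m$th largest $\mu_j$. The orthogonal complement of the $m-1$ columns with the largest $\mu_j$ has dimension at least $k$. On it, the quadratic form of $W$ is at most $\mu_*\|B\|^2$. So $W$ has $k$ eigenvalues not exceeding this value, and
$$\Psi\ge-\log(\mu_*\|B\|^2)+m\psi(\mu_*)\ge-\log\|B\|^2,$$
because $m\psi(x)\ge\log(mx)$. This proves the bound on the number of steps.

At termination $\sum_j\pi_j\le3$, so $H=\{j:w_j<1\}$ has at most $m$ elements. Put $T=\operatorname{tr}Q\ge k/(2\tau)$. The matrix $W^{-1}-Q=\tau W^{-1}Q$ dominates both $\tau Q^2$ and $\tau^2Q^2W^{-1}$. Since $g_j\le4kw_j^2$, we obtain

$$\|Q\|\le\frac{2T}k,\qquad\|QB_j\|_2^2\le8Tw_j^2,\qquad\|\tau QW^{-1/2}B_j\|_2^2\le4kw_j^2. \tag{11}$$

**Step II: the null space condition becomes a compatibility condition.** We show that

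$$|h_S|_w\le\tfrac15|h_{S^c}|_w+2\varepsilon\|Bh\|_Q\qquad\text{for all } h\in\mathbb R^q. \tag{12}$$

Write $\rho=\rho(s,m)$. On $\mathcal K$, the functional $v\mapsto\sum_{j\in S}w_j\operatorname{sign}(h_j)v_j$ is bounded by $\rho\|v_{(S\cup H)^c}\|_1$. By the Hahn–Banach theorem and $\mathcal K^\perp=\operatorname{Im}B^\top$, there is a vector $u$ with
$$B_j^\top u=w_j\operatorname{sign}(h_j)\ \text{ on } S,\qquad B_j^\top u=0\ \text{ on } H\setminus S,\qquad|B_j^\top u|\le\rho\ \text{ elsewhere}.$$
It satisfies
$$u^\top Wu\le\sum_{j\in S}\pi_j+\rho^2\sum_j\pi_j\le3\varepsilon^2.$$
Put $u'=QWu=u-\tau Qu$. By the last inequality in (11),
$$|B_j^\top(u-u')|\le\|\tau QW^{-1/2}B_j\|_2\,\|W^{1/2}u\|_2\le\sqrt{12k}\,\varepsilon w_j\le w_j/8.$$
Since $WQW\preceq W$, it follows that
$$\tfrac78|h_S|_w-\big(\rho+\tfrac18\big)|h_{S^c}|_w\le u'^\top Bh\le\|Q^{1/2}Wu\|_2\|Bh\|_Q\le\sqrt3\,\varepsilon\|Bh\|_Q.$$
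As $\rho\le\varepsilon\le1/27$, this yields (12).

**Step III: the noise.** Let $x=\log(4/\delta)$. By Lemma 1 of [17], with probability at least $1-\delta/2$,
$$\big|\|\xi\|_Q^2-T\big|\le2\sqrt{x\operatorname{tr}Q^2}+2x\|Q\|\le3.4\,T\sqrt{x/k}\le T/2. \tag{13}$$
By (11) and a union bound, with probability at least $1-\delta/2$,
$$|B_j^\top Q\xi|\le4w_j\sqrt{T\log(4q/\delta)}\quad\text{for all } j.$$
On both events, $|B_j^\top Q\xi|\le\frac\lambda2w_j\|\xi\|_Q$.

**Step IV: conclusion.** We finish with the usual square-root Lasso argument [2]. Put $h=\hat\alpha-\alpha^*$, $\nu=\sigma\|\xi\|_Q$, $\hat\nu=\|Z-B\hat\alpha\|_Q$ and $P=\|Bh\|_Q$. Convexity and optimality give
$$-\tfrac\lambda2|h|_w\le\hat\nu-\nu\le\lambda\big(|h_S|_w-|h_{S^c}|_w\big).$$
Hence $|h_{S^c}|_w\le3|h_S|_w$. By (12), $|h_S|_w\le5\varepsilon P$ and $|h|_w\le20\varepsilon P$. Consequently,
$$P^2=\hat\nu^2-\nu^2+2\sigma\xi^\top QBh\le30\lambda\varepsilon\nu P+25\lambda^2\varepsilon^2P^2.$$
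Since $\lambda\varepsilon\le1/10$, we get $P\le40\lambda\varepsilon\nu$, and so
$$|\hat\nu-\nu|\le10\lambda\varepsilon P\le400\lambda^2\varepsilon^2\nu.$$
Dividing by $\sigma\sqrt T$ and using (13) completes the proof. ∎

## E Proof of Theorem 2.4

We use the Gaussian form of the Kashin–Garnaev–Gluskin theorem [10]. If $G$ is an $n\times p$ standard Gaussian matrix, then with probability tending to one,
$$\|y\|_2\le C_1\sqrt{\log p/n}\,\|y\|_1\quad\text{for all } y\in\ker G,$$
where $C_1$ is an absolute constant. By Cauchy–Schwarz, on this event,

$$\|y\|_2\le2C_1\sqrt{\log p/n}\,\|y_{J^c}\|_1\quad\text{whenever } |J|\le n/(4C_1^2\log p). \tag{14}$$

**Step I: the two hypotheses.** Take $C=2C_1$ and $c=1/(32C_1^2)$. Set
$$\kappa=\frac{2C_1}\rho\sqrt{\frac{s\log p}n}\le1,\qquad\theta^2=\kappa^2(1-\sigma_1^2)\le\frac{s\log p}{8n}.$$
Under $\mathbf P_0$, let $X=G$ and $\beta^*=0$. Under $\mathbf P_1$, draw a uniform $s$-subset $S_0$ and put
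$$v=\mathbf 1_{S_0}/\sqrt s,\qquad X=G\big(I-(1-\kappa)vv^\top\big),\qquad\beta^*=\theta v/\kappa^2.$$
The rows of $(X,Y)$ are independent $\mathcal N(0,I_{p+1})$ under $\mathbf P_0$. Under $\mathbf P_1$, given $v$, they are independent $\mathcal N(0,I+\Delta_v)$, where
$$\Delta_v=-(1-\kappa^2)vv^\top+\theta\big(ve_{p+1}^\top+e_{p+1}v^\top\big).$$

**Step II: the kernels.** Under $\mathbf P_1$, let $Xx=0$ and $y=(I-(1-\kappa)vv^\top)x$. Then $y\in\ker G$, the vectors $x$ and $y$ agree outside $S_0$, and $\|x\|_2\le\|y\|_2/\kappa$. For any $|S|\le s$ and $|T|\le m$, and for large $n$, inequality (14) applies to $J=S\cup T\cup S_0$. It gives
$$\|x_S\|_1\le\sqrt s\,\|y\|_2/\kappa\le\rho\,\|x_{(S\cup T)^c}\|_1.$$
Under $\mathbf P_0$ the same bound holds with $y=x$.

**Step III: Hermite coefficients.** Let $(H_a)$ be the orthonormal Hermite basis for $\mathbf P_0$, and let $\mathbf E_v$ denote expectation given $v$. Then $\mathbf E_vH_a$ vanishes for odd $|a|$, and is a homogeneous polynomial of degree $|a|/2$ in $\Delta_v$ otherwise.

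For small symmetric $\Delta,\Delta'$, a Gaussian integral shows that the corresponding likelihood ratios have inner product $\det(I-\Delta\Delta')^{-n/2}$. Comparing homogeneous parts yields the polynomial identity
$$\sum_{|a|=2j}\mathbf E_vH_a\,\mathbf E_{v'}H_a=[t^j]\det(I-t\Delta_v\Delta_{v'})^{-n/2}, \tag{15}$$
where $[t^j]$ extracts the coefficient of $t^j$.

Let $r=v^\top v'\ge0$. The nonzero eigenvalues of $\Delta_v\Delta_{v'}$ are the squares of those of
$$\begin{pmatrix}-(1-\kappa^2)r&\theta\sqrt r\\ \theta\sqrt r&0\end{pmatrix}.$$
They are nonnegative, and their sum is at most $\Lambda=r^2+2\theta^2r$. Expanding the logarithm of the determinant shows that, for $j\le n/2$, the quantity (15) is at most
$$[t^j](1-t\Lambda)^{-n/2}\le(n\Lambda)^j/j!.$$

**Step IV: averaging over the supports.** Let $D\le s^2/n$, and write $V=sr=|S_0\cap S_0'|$ for two independent supports. Since $(2j)!/j!\le D^j$ for $2j\le D$,
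$$\sum_{j\le D/2}\frac{(n\Lambda)^j}{j!}\le e^{2n\theta^2r}\sum_{j\le D/2}\frac{(nr^2)^j}{j!}\le e^{2n\theta^2r+r\sqrt{nD}}\le(ep^{1/4})^V.$$
The overlap $V$ is hypergeometric, so $\mathbf Ez^V\le(1+(z-1)s/p)^s$ for $z\ge1$. Therefore
$$\sum_{|a|\le D}(\mathbf E_1H_a)^2\le\exp\big(ep^{1/4}s^2/p\big)\le\exp\big(en^{-1/6}\big)\to1.$$
The constant polynomial contributes exactly $1$, so the remaining terms sum to $o(1)$. The third claim follows from the Cauchy–Schwarz inequality. ∎
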